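\documentclass[prx,aps,twocolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Coherence Cost of Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Marvian showed that the number of standard clocks needed per copy to prepare a periodic quantum state is proportional to its quantum Fisher information. We extend this theorem from states to all finite-dimensional channels. For a periodic channel, the number of clocks needed per use, with an error that vanishes on all inputs, is the value of a semidefinite program. It is the same whether the inputs arrive together or are chosen adaptively. The program has a constraint that is absent for states. As a result the cost can exceed the value predicted by the regularized Fisher information of the channel, and can be infinite when that value is finite. More generally, we find a single-letter formula for the cost of any channel in terms of any pure or mixed reference state, in finite dimensions and under any compact Lie group. Conversion between mixed states, recently solved by Yamaguchi and Tajima, is the case of a channel with no input.
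\end{abstract}

\maketitle

An agent who has unlimited work but no clock is restricted to time-Translationally Invariant (TI) operations. Any other operation has to be paid for with systems that carry coherence between energy levels \cite{BRS,GS,MSmodes}. Marvian \cite{Marvian} found the price of one such operation, the preparation of a periodic state. In the independent and identically distributed (iid) regime it is proportional to the Quantum Fisher Information (QFI) of the state.

For finite-dimensional states the iid rates are now known in general. Yamaguchi, Mitsuhashi, Shitara and Tajima \cite{YMST} treated pure states under any compact Lie group, and Yamaguchi and Tajima \cite{YT} obtained the conversion rate between arbitrary mixed states. The rates under thermal operations have also been determined \cite{TO}.

Clocks are needed for gates and measurements as well, and here less is known. The cost of a single unitary gate is understood in the limit of small error \cite{TSS}, and there are lower bounds for one use of a general channel \cite{TTK}. Shimeno, Shiraishi and Takagi \cite{SST} found the optimal scaling for distilling unitaries and projective measurements from noisy channels. In metrology, Matsumoto \cite{Matsumoto} and Ko{\l}ody\'nski and Demkowicz-Dobrza\'nski \cite{KD} bounded the Fisher information of a channel by simulating it from a state, locally in the parameter. These results do not give the rate at which a general channel consumes clocks.

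Here we determine this rate for all finite-dimensional channels. Theorem \ref{Thm:clock} treats standard clocks and reduces to Marvian's formula when the channel has no input. Theorem \ref{Thm:main} allows any compact Lie group and any finite-dimensional reference state, so it also covers the task solved in \cite{YT}. One might expect the answer to be Marvian's formula with the regularized QFI of the channel in place of the QFI of the state. We show that this is true for a large class of channels and false in general.\\

\noindent\emph{Channels in the iid regime}---Let $G$ be a compact Lie group or the group of time translations. It acts by continuous unitary representations on three finite-dimensional systems: an input $A$, an output $B$ and a reference $Q$. We write $\cU_g$ for the action on density operators. For a state $\rho$ of $Q$ and a channel $\cN$ from $A$ to $B$, put
\be
\rho_g=\cU^Q_g(\rho)\ ,\qquad \cN_g=\cU^B_g\circ\cN\circ\cU^A_{g^{-1}}\ .
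\ee
The subgroups that fix $\rho$ and $\cN$ are denoted by $\Sym(\rho)$ and $\Sym(\cN)$.

A \emph{parallel simulator} is a channel $\mathcal{P}$ from $A^{\otimes n}\otimes Q^{\otimes m}$ to $B^{\otimes n}$. It is \emph{covariant} if it intertwines the actions of $G$, which for time translations means that it is TI. Its error is
\be
\tfrac12\big\|\mathcal{P}(\,\cdot\otimes\rho^{\otimes m})-\cN^{\otimes n}\big\|_\diamond\ .
\ee
A \emph{sequential simulator} also starts with $m$ copies of $Q$, but it has to return each output before it receives the next input. It is covariant if the overall channel is covariant. Its user may keep a quantum memory and act arbitrarily between calls. The error is the largest trace distance between the user's final states after $n$ calls to the simulator and after $n$ calls to $\cN$.

A rate $R>0$ is achievable if there are covariant simulators with $m=\lceil Rn\rceil$ whose errors vanish as $n\to\infty$. The infima of the achievable rates in the two settings are the costs
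\be
C_{\rm par}(\cN|\rho)\le C_{\rm seq}(\cN|\rho)\ .
\ee
An infimum or minimum over the empty set is $+\infty$.

Throughout, $V:A\to B\otimes E$ is a minimal Stinespring isometry of $\cN$, and identity tensor factors are omitted. We need the space
\be
\cS=\{V^\dag eV:\ e\in\cL(E)\}=\mathrm{span}\{K_i^\dag K_j\}\ ,
\ee
where $\cL(E)$ is the space of operators on $E$ and $K_i$ are Kraus operators of $\cN$. An input observable belongs to $\cS$ exactly when its mean can be read from the environment.\\

\noindent\emph{Coherence cost}---Let $A$ and $B$ have arbitrary Hamiltonians $H_A$ and $H_B$. As in \cite{Marvian}, the standard clock, or c-bit, of period $\tau$ is a qubit with Hamiltonian $\pi\sigma_z/\tau$ in the state $|\Theta\rangle=(|0\rangle+|1\rangle)/\sqrt2$. For a Hermitian operator $h$ on $E$, regarded as a Hamiltonian of the environment, define
\be
L_h=(H_B+h)V-VH_A\ .
\ee
The input observables $V^\dag L_h$ and $L_h^\dag L_h$ play the roles of the mean and the second moment of the energy supplied in one use.

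\begin{theorem}\label{Thm:clock}
Let $\cN$ be a finite-dimensional channel with $\cN_\tau=\cN$. Its parallel and sequential costs in c-bits of period $\tau$ are both equal to
\be\label{clock}
C(\cN)=\frac{\tau^2}{\pi^2}\min_{h=h^\dag}\Big\{\|L_h\|^2:\ V^\dag L_h=0,\ L_h^\dag L_h\in\cS\Big\}.
\ee
If $\cN_\tau\neq\cN$, both costs are infinite.
\end{theorem}

The only term of $L_h^\dag L_h$ that is quadratic in $h$ is $V^\dag h^2V$, which lies in $\cS$. Both constraints are therefore affine, and Eq.(\ref{clock}) is a semidefinite program.

Suppose $\dim A=1$, so that $\cN$ prepares a state $\rho'$. The second constraint is then empty, and the minimum is the least energy variance of a purification of $\rho'$. By Theorem 3 of \cite{Marvian} this is a quarter of the QFI $F_{H_B}(\rho')$. We recover the cost $(\tau/2\pi)^2F_{H_B}(\rho')$ found there.\\

\noindent\emph{Comparison with Quantum Fisher Information}---Let $F_n$ be the largest QFI about $t$ that can be obtained from $\cN_t^{\otimes n}$ with an entangled probe and an ancilla, and let $F_\infty(\cN)=\lim_n F_n/n$. Building on the upper bound of Fujiwara and Imai \cite{FI}, Zhou and Jiang \cite{ZJ} proved that
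\be\label{ZJ}
F_\infty(\cN)=4\min_{h=h^\dag}\big\{\|L_h\|^2:\ V^\dag L_h=0\big\}\ .
\ee
For a channel with $\cN_\tau=\cN$, theorem \ref{Thm:clock} thus gives
\be\label{compare}
C(\cN)\ge\Big(\frac{\tau}{2\pi}\Big)^2F_\infty(\cN)\ ,
\ee
with equality whenever $\cS=\cL(A)$. For such channels, which include those with a full-rank Choi operator, $F_\infty$ has an interpretation as a cost.

We give two examples, both with $\tau=2\pi$ and a qubit input with $H_A=0$. The first is amplitude damping with survival probability $\lambda\in(0,1)$ and $H_B=|1\rangle\langle1|$. Here $C=F_\infty=4\lambda/(1-\lambda)$. The single-use simulation method of \cite{KD}, which requires $L_h^\dag L_h$ to be proportional to the identity, does not apply to this channel.

In the second example the channel appends a qubit:
\be\label{example}
\cN(\omega)=\omega\otimes\frac{I+r\sigma_x}{2}\ ,\qquad H_B=|1\rangle\langle1|\otimes\sigma_z\ .
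\ee
For $1/\sqrt2<r\le1$ we find
\be\label{gap}
F_\infty(\cN)=4r^2\ <\ C(\cN)=\frac1{1-r^2}\ .
\ee
At $r=1$ the Fisher information per use is $4$, but no finite rate of c-bits is sufficient.

To see where the gap comes from, consider the input $(|0\rangle^{\otimes n}+|1\rangle^{\otimes n})/\sqrt2$. If its two branches drew different amounts of coherence, the clocks left over would carry a record of the branch and would dephase the output. A simulator can afford such a record only for quantities that the environment of $\cN$ learns anyway. This is the meaning of the constraint $L_h^\dag L_h\in\cS$. The effect resembles entanglement spread in the quantum reverse Shannon theorem \cite{QRST}.\\

\noindent\emph{From c-bits to general reference frames}---Now let $G$ be a compact Lie group with Lie algebra $\mathfrak g$. For $X\in\mathfrak g$, the element $\exp X$ acts on $A$ as $e^{-iH_A(X)}$, and similarly on $B$ and $Q$. Put
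\be
D_X=H_B(X)V-VH_A(X)\ .
\ee
Let $|\psi\rangle_{QQ'}$ purify $\rho$, with $\dim Q'=\mathrm{rank}\,\rho$. Define $\cZ$ to be the complex span of the vectors
\be
z_{X,f}=(I-|\psi\rangle\langle\psi|)\big(H_Q(X)+f\big)|\psi\rangle\ ,
\ee
where $X\in\mathfrak g$ and $f$ is a Hermitian operator on $Q'$. A complex-linear map $\Lambda$ from $\cZ$ to the operators $A\to B\otimes E$ is called \emph{admissible} if
\begin{itemize}
\item[(\textbf{i})] for all $X$ and $f$ there is a Hermitian $h$ on $E$ with $\Lambda(z_{X,f})=D_X+hV$;
\item[(\textbf{ii})] $V^\dag\Lambda(z)=0$ for all $z\in\cZ$;
\item[(\textbf{iii})] $\Lambda(z)^\dag\Lambda(z')\in\cS$ for all $z,z'\in\cZ$.
\end{itemize}
Condition (i) says that $\Lambda$ turns an infinitesimal motion of the reference into the corresponding motion of the channel, up to a rotation of the environment. The other two conditions generalize the constraints in Eq.(\ref{clock}).

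\begin{theorem}\label{Thm:main}
Let a compact Lie group act on finite-dimensional systems $A$, $B$ and $Q$, and let $\rho$ and $\cN$ be arbitrary. If $\Sym(\rho)\subseteq\Sym(\cN)$, then $C_{\rm par}(\cN|\rho)$ and $C_{\rm seq}(\cN|\rho)$ are both equal to
\be\label{main}
R_*=\sup_\omega\ \inf_\Lambda\ \max_{z\in\cZ,\,\|z\|\le1}\Tr\big[\omega\,\Lambda(z)^\dag\Lambda(z)\big]\ ,
\ee
where $\omega$ ranges over the states of $A$ and $\Lambda$ over the admissible maps. Otherwise both costs are infinite.
\end{theorem}

In particular, adaptive inputs cost no more than parallel ones. Continuous projective representations are covered by passing to a compact central extension of $G$. For $\dim A=1$ the cost is the reciprocal of the conversion rate found in \cite{YT}. In that case the theorem only gives another expression for a known rate, with a proof that does not use \cite{YT} or local asymptotic normality.

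The formula also shows which channels can be driven by noisy references.

\begin{corollary}\label{Cor}
In the setting of theorem \ref{Thm:main}, suppose that $\rho$ has full rank and $\Sym(\rho)\subseteq\Sym(\cN)$. The cost is finite if and only if the linear span of the Kraus operators of $\cN$ is invariant under $K\mapsto H_B(X)K-KH_A(X)$ for every $X\in\mathfrak g$.
\end{corollary}

For instance, the amplitude damping channel above has a finite cost in c-bits and an infinite cost in any full-rank clock.\\

\noindent\emph{Sketch of Proof of Theorem \ref{Thm:main}}---Complete proofs are in the Supplementary Material. We first apply the random purification channel of Tang, Wright and Zhandry \cite{TWZ}, as has been done in tomography \cite{PSTW}. This replaces $\rho$ by the pure reference $\psi$ for the larger group $G\times\mathrm U(Q')$.

For the lower bound we compare a dilation of the simulator with a dilation of $\cN_g^{\otimes n}$. They differ approximately by an isometry of the environment \cite{KSW}, which depends on $g$. We take a difference quotient of this isometry and project it onto one-body operators. The result is the operator $h$ in condition (i). The remainder contributes a positive term that depends on the input only through the state of the environment. Positivity gives the bound on the rate, and the restricted dependence gives condition (iii).

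For the upper bound we spend $o(n)$ copies on a rough estimate of $g$, following the estimate-and-convert strategy of \cite{YMST}. The other copies are loaded, a block at a time, into a small register. Its content is described by a positive operator $\Gamma$ on $\cZ$, which we call the balance. At each call the simulator produces the output, measures the simulated environment, and lowers the balance by an operator $a_x$ that depends on the outcome $x$. Condition (iii) lets us choose $a_x$ so that its mean equals the demand of the actual input, whatever that input is. This is what allows the step to be realized by an isometry. Finally, $\Lambda$ is chosen from the past outcomes so that the balance is unlikely to run out in any direction. This last step is an instance of Blackwell approachability \cite{Blackwell}, carried out with matrix exponential weights \cite{TRW}.\\

\noindent\emph{Conclusion}---In finite dimensions and at vanishing error, the cost of a channel has a single-letter formula for every reference state and every compact Lie group. For c-bits it is the variational formula for the regularized QFI with one more constraint: the demand for coherence must be observable from the environment. We have not determined the cost at a fixed nonzero error, or the rate at which one noisy channel can be converted into another.

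\begin{thebibliography}{99}
\bibitem{BRS} S. D. Bartlett, T. Rudolph, and R. W. Spekkens, Rev. Mod. Phys. \textbf{79}, 555 (2007).
\bibitem{GS} G. Gour and R. W. Spekkens, New J. Phys. \textbf{10}, 033023 (2008).
\bibitem{MSmodes} I. Marvian and R. W. Spekkens, Phys. Rev. A \textbf{90}, 062110 (2014).
\bibitem{Marvian} I. Marvian, \emph{Operational Interpretation of Quantum Fisher Information in Quantum Thermodynamics}, Phys. Rev. Lett. \textbf{129}, 190502 (2022), arXiv:2112.04694.
\bibitem{YMST} K. Yamaguchi, Y. Mitsuhashi, T. Shitara, and H. Tajima, arXiv:2411.04766.
\bibitem{YT} K. Yamaguchi and H. Tajima, \emph{Quantifying Symmetry Breaking with Metric Adjusted Quantum Geometric Tensors}, arXiv:2609.11926.
\bibitem{TO} \emph{Asymptotic Decoupling of Thermodynamics and Quantum Theory in Quantum Thermodynamics}, arXiv:2612.30030; \emph{Optimal Asymptotic Conversion Rates under Thermal Operations and Additional Symmetry Constraints}, arXiv:2612.30361.
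\bibitem{TSS} H. Tajima, N. Shiraishi, and K. Saito, Phys. Rev. Research \textbf{2}, 043374 (2020).
\bibitem{TTK} H. Tajima, R. Takagi, and Y. Kuramochi, arXiv:2206.11086.
\bibitem{SST} H. Shimeno, N. Shiraishi, and R. Takagi, arXiv:2612.44550.
\bibitem{Matsumoto} K. Matsumoto, arXiv:1006.0300.
\bibitem{KD} J. Ko{\l}ody\'nski and R. Demkowicz-Dobrza\'nski, New J. Phys. \textbf{15}, 073043 (2013), arXiv:1303.7271.
\bibitem{FI} A. Fujiwara and H. Imai, J. Phys. A \textbf{41}, 255304 (2008).
\bibitem{ZJ} S. Zhou and L. Jiang, PRX Quantum \textbf{2}, 010343 (2021).
\bibitem{QRST} C. H. Bennett, I. Devetak, A. W. Harrow, P. W. Shor, and A. Winter, IEEE Trans. Inf. Theory \textbf{60}, 2926 (2014).
\bibitem{TWZ} E. Tang, J. Wright, and M. Zhandry, \emph{Conjugate queries can help}, arXiv:2510.07622.
\bibitem{PSTW} A. Pelecanos, J. Spilecki, E. Tang, and J. Wright, \emph{Mixed state tomography reduces to pure state tomography}, arXiv:2511.15806.
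\bibitem{KSW} D. Kretschmann, D. Schlingemann, and R. F. Werner, IEEE Trans. Inf. Theory \textbf{54}, 1708 (2008); J. Funct. Anal. \textbf{255}, 1889 (2008).
\bibitem{Blackwell} D. Blackwell, Pacific J. Math. \textbf{6}, 1 (1956).
\bibitem{TRW} K. Tsuda, G. R\"atsch, and M. K. Warmuth, J. Mach. Learn. Res. \textbf{6}, 995 (2005).
\bibitem{MS13} I. Marvian and R. W. Spekkens, New J. Phys. \textbf{15}, 033001 (2013).
\bibitem{Sion} M. Sion, Pacific J. Math. \textbf{8}, 171 (1958).
\end{thebibliography}

\onecolumngrid
\newpage

\begin{center}
{\Large Supplementary Material:\\[4pt] Coherence Cost of Quantum Channels}
\end{center}
\appendix

\noindent{\Large\textbf{Contents}}
\begin{itemize}
\item \textbf{Section \ref{Sec:pre}: Dilations and simulators: Preliminaries}\\
We collect facts about dilations and reduce theorem \ref{Thm:main} to pure references.
\item \textbf{Section \ref{Sec:lower}: Lower bound for parallel simulators}\\
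We construct admissible maps from any sequence of simulators with vanishing error.
\item \textbf{Section \ref{Sec:upper}: A sequential simulator}\\
We show that every rate above $R_*$ is achievable, which completes the proof of theorem \ref{Thm:main}.
\item \textbf{Section \ref{Sec:app}: Standard and noisy clocks}\\
We deduce theorem \ref{Thm:clock} and corollary \ref{Cor}, and compute the examples.
\end{itemize}

\section{Dilations and simulators: Preliminaries}\label{Sec:pre}

\subsection{Minimal dilations}

Minimality of $V$ means that the map $e\mapsto eV$ is injective on $\cL(E)$. The space $\cS$ contains $I$ and is closed under adjoints. We fix a norm $|\cdot|$ on $\mathfrak g$ and record five facts.

\begin{enumerate}
\item[(a)] If $\omega$ has full rank, so does $\Tr_B(V\omega V^\dag)$. Indeed, the projector $e$ onto its kernel satisfies $eV\sqrt\omega=0$.

\item[(b)] $\Tr_B(VYV^\dag)=0$ if and only if $Y$ is orthogonal to $\cS$ in the Hilbert--Schmidt inner product.

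\item[(c)] If $\cN_{\exp sX}=\cN$ for all real $s$, then $D_X=hV$ for a Hermitian $h$. To see this, use uniqueness of minimal dilations to write $e^{-isH_B(X)}Ve^{isH_A(X)}=u_sV$ with unitaries $u_s$ on $E$. By injectivity $u_s$ is smooth in $s$, and we differentiate at $s=0$.

\item[(d)] For a Hermitian $h$ on $E$, the isometry
\be
V_{X,h}=e^{-i(H_B(X)+h)}\,V\,e^{iH_A(X)}
\ee
is a dilation of $\cN_{\exp X}$. Let $L=D_X+hV$ and $t=|X|+\|h\|$. Then, as $t\to0$,
\be\label{Vexp}
V_{X,h}=V-iL+O(t^2)\ ,\qquad\text{and}\qquad V^\dag V_{X,h}=I-\tfrac12L^\dag L+O(t^3)\quad\text{if }V^\dag L=0\ .
\ee
For the second statement put $H=H_B(X)+h$. The second-order term of $V_{X,h}$ is $-\frac12(HL-LH_A(X))$, and $V^\dag L=0$ gives $V^\dag HL=(L+VH_A(X))^\dag L=L^\dag L$.

\item[(e)] The admissible maps form a convex set. Conditions (i) and (ii) are clearly preserved by convex combinations. If $\Lambda_0$ and $\Lambda_1$ are admissible, their difference $\Xi$ takes values in $\cL(E)V$ by (i), so $\Xi(z)^\dag\Xi(z')\in\cS$. Condition (iii) for $\Lambda_s=(1-s)\Lambda_0+s\Lambda_1$ follows from
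\be
\Lambda_s(z)^\dag\Lambda_s(z')=(1-s)\Lambda_0(z)^\dag\Lambda_0(z')+s\Lambda_1(z)^\dag\Lambda_1(z')-s(1-s)\Xi(z)^\dag\Xi(z')\ .
\ee
\end{enumerate}

We also define a positive operator $\alpha(\omega,\Lambda)$ on $\cZ$ by
\be
\langle z|\alpha(\omega,\Lambda)|z'\rangle=\Tr\big[\omega\,\Lambda(z)^\dag\Lambda(z')\big]\ ,\qquad\text{so that}\qquad R_*=\sup_\omega\inf_\Lambda\|\alpha(\omega,\Lambda)\|\ .
\ee

\subsection{Reduction to pure references}

Call a simulator, covariant or not, \emph{$\epsilon$-universal} if for every $g\in G$ it simulates $n$ uses of $\cN_g$ with error at most $\epsilon$ when it is given $\rho_g^{\otimes m}$. The first equivalence below is the channel version of a standard fact about states \cite{MS13}.

\begin{lemma}\label{lem:red}
Fix $n$, $m$ and $\epsilon$. Let $\mathrm U(Q')$ act on $Q'$ in the defining way and trivially on $A$, $B$ and $Q$. In both the parallel and the sequential setting, the following are equivalent:
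\begin{enumerate}
\item There is a $G$-covariant simulator with reference $\rho$ and error at most $\epsilon$.
\item There is an $\epsilon$-universal simulator for the group $G$ and the reference $\rho$.
\item There is an $\epsilon$-universal simulator for the group $G\times\mathrm U(Q')$ and the reference $\psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The error does not change when all inputs and outputs are rotated, so 1 implies 2. Conversely, given a universal simulator, draw $g$ from the Haar measure. Apply $\cU_g$ to the references and to each input, and $\cU_{g^{-1}}$ to each output. For every $g$ this simulates $\cN$ with error at most $\epsilon$, and the average is covariant.

Discarding the copies of $Q'$ shows that 2 implies 3. For the reverse implication we use the random purification channel \cite{TWZ}. This is a single channel from $Q^{\otimes m}$ to $(QQ')^{\otimes m}$ with the following property. For every state $\chi$ of rank at most $\dim Q'$, with a purification $|\phi\rangle_{QQ'}$, it maps $\chi^{\otimes m}$ to $\int du\,(u|\phi\rangle\langle\phi|u^\dag)^{\otimes m}$, where $du$ is the Haar measure on $\mathrm U(Q')$. It therefore maps $\rho_g^{\otimes m}$ to a mixture of the states $\psi_{(g,u)}^{\otimes m}$. On each of them the simulator in 3 simulates $\cN_g$ with error at most $\epsilon$.
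\end{proof}

In the sequential setting the sampled $g$ can be kept as a classical label on which $G$ acts by translation. Its initial distribution is invariant, and each individual step of the averaged simulator is then covariant.

By uniqueness of purifications, $g\in\Sym(\rho)$ if and only if $(g,u)\in\Sym(\psi)$ for some $u$. Also, the space $\cZ$ and the admissible maps are the same for $(G,\rho)$ and for $(G\times\mathrm U(Q'),\psi)$. Hence in sections \ref{Sec:lower} and \ref{Sec:upper} we work with universal simulators and assume that the reference is a pure state $\psi$ of $Q$. We write
\be
\bar H(X)=H_Q(X)-\langle\psi|H_Q(X)|\psi\rangle\ ,\qquad z_X=\bar H(X)|\psi\rangle\ ,\qquad |\psi_X\rangle=e^{-i\bar H(X)}|\psi\rangle\ .
\ee
The space $\cZ$ is the complex span of the vectors $z_X$.

\section{Lower bound for parallel simulators (Proof of the converse part of Theorem \ref{Thm:main})}\label{Sec:lower}

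Suppose there are $\epsilon_n$-universal parallel simulators with $m=\lceil Rn\rceil$ and $\epsilon_n\to0$. If $g\in\Sym(\psi)$, the same channel approximates $\cN^{\otimes n}$ and $\cN_g^{\otimes n}$. Thus $\|\cN_g-\cN\|_\diamond\le4\epsilon_n$ for all $n$, and $g\in\Sym(\cN)$. This proves the last sentence of theorem \ref{Thm:main}. We now show that $R\ge R_*$.

Let $W:A^{\otimes n}\otimes Q^{\otimes m}\to B^{\otimes n}\otimes E'$ be a dilation of the simulator, and put $T_X=W(I\otimes|\psi_X\rangle^{\otimes m})$. We use the continuity theorem for Stinespring dilations \cite{KSW}. It states that if two channels are within $\varepsilon$ in diamond norm, and the environment of a dilation $T$ of the first is large enough, then for any given dilation $T'$ of the second there is an isometry $J$ between the environments with $\|T-JT'\|\le\sqrt\varepsilon$. We enlarge $E'$ accordingly. Then for each $X$ and $h$ there is an isometry $J:E^{\otimes n}\to E'$ with
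\be\label{KSW}
\big\|T_X-J\,V_{X,h}^{\otimes n}\big\|\le\sqrt{2\epsilon_n}\ .
\ee
Let $J_0$ be such an isometry for $X=0$ and $h=0$.

Below, operators such as $\sqrt\omega$ and $V\sqrt\omega$ are regarded as vectors with the Hilbert--Schmidt inner product and norm $\|\cdot\|_2$. They are purifications of the input and of the output.

\subsection{The first-order condition}

We first show that the Hermitian operator $V^\dag D_X$ belongs to $\cS$ for every $X$. This is the Hamiltonian-in-Kraus-span condition of metrology \cite{ZJ}.

Suppose it fails, and let $Y\neq0$ be the component of $V^\dag D_X$ orthogonal to $\cS$. It is Hermitian and traceless. For small $c>0$ the states $\omega_\pm=I/\dim A\pm cY$ have the same environment state $\kappa$, by (b), while the numbers $b_\pm=\Tr(\omega_\pm V^\dag D_X)$ differ. Put $u=\pi/(b_+-b_-)$ and $V_n=V_{uX/n,\,0}$, and let $J$ be the corresponding isometry in Eq.(\ref{KSW}).

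Since $\langle\psi|\psi_{uX/n}\rangle^m=(1+O(n^{-2}))^m\to1$, we have $\|T_{uX/n}-T_0\|\to0$, and hence $\|JV_n^{\otimes n}-J_0V^{\otimes n}\|\to0$. On the other hand, $\langle V\sqrt{\omega_\pm},V_n\sqrt{\omega_\pm}\rangle^n\to e^{-iub_\pm}$, so
\be
\big\|(V_n\sqrt{\omega_\pm})^{\otimes n}-e^{-iub_\pm}(V\sqrt{\omega_\pm})^{\otimes n}\big\|_2\to0\ .
\ee
Together these imply $e^{-iub_\pm}\Tr(\kappa^{\otimes n}J_0^\dag J)\to1$ for both signs. This is impossible because the two phases are opposite.

Fix a basis $\{X_\mu\}_{\mu\ge1}$ of $\mathfrak g$ and put $z_\mu=z_{X_\mu}$. By what we have shown, there are Hermitian operators $h_\mu$ such that
\be
L^0_\mu=D_{X_\mu}+h_\mu V\qquad\text{satisfies}\qquad V^\dag L^0_\mu=0\ .
\ee

\subsection{Difference quotients}

For a unit vector $v$ and a vector $y\perp v$, define
\be
[y]=\frac1{\sqrt n}\sum_{j=1}^nv^{\otimes(j-1)}\otimes y\otimes v^{\otimes(n-j)}\ .
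\ee
The map $y\mapsto[y]$ is isometric. If $v_t=v-ity+O(t^2)$, then uniformly in $n$, for bounded $s$,
\be\label{onebody}
(v_{s/\sqrt n})^{\otimes n}=v^{\otimes n}-is[y]+O(s^2)\ .
\ee
To verify this, write $v_{s/\sqrt n}=av+y'$ with $y'\perp v$. Here $a=1+O(s^2/n)$ and $y'=-isy/\sqrt n+O(s^2/n)$. In the expansion of the tensor power, the terms with at most one factor $y'$ give the right-hand side. The other terms are mutually orthogonal, with total squared norm $\sum_{j\ge2}\binom nj|a|^{2(n-j)}\|y'\|^{2j}=O(s^4)$.

From now on $s=\epsilon_n^{1/4}+1/n$, so that $s\to0$ and $\sqrt{\epsilon_n}/s\to0$. Let $J_\mu$ be the isometry in Eq.(\ref{KSW}) for $X=sX_\mu/\sqrt n$ and $h=sh_\mu/\sqrt n$. Define
\be
\dot T_\mu=\frac is\big(T_{sX_\mu/\sqrt n}-T_0\big)\ ,\qquad Y_\mu=J_\mu-J_0\ ,\qquad\Delta_\mu=\frac isY_\mu\ .
\ee
Applying Eq.(\ref{onebody}) to the $m$ copies of the reference gives, in operator norm,
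\be\label{gramT}
T_0^\dag\dot T_\mu=o(1)\ ,\qquad\dot T_\mu^\dag\dot T_\nu=R\,\langle z_\mu|z_\nu\rangle\,I+o(1)\ .
\ee

Fix a full-rank state $\omega$ of $A$, and let $\kappa=\Tr_B(V\omega V^\dag)$. It has full rank by (a). On operators with domain $E^{\otimes n}$ we use the inner product $\langle Y,Y'\rangle_\kappa=\Tr(\kappa^{\otimes n}Y^\dag Y')$. Let $\omega'$ be any state with
\be\label{fiber}
\Tr_B(V\omega'V^\dag)=\kappa\ ,
\ee
and put $v=V\sqrt{\omega'}$ and $\Omega=(\sqrt{\omega'})^{\otimes n}$. Then $\langle Yv^{\otimes n},Y'v^{\otimes n}\rangle=\langle Y,Y'\rangle_\kappa$. From Eqs.(\ref{Vexp}), (\ref{KSW}) and (\ref{onebody}),
\be\label{split1}
\dot T_\mu\Omega=\Delta_\mu v^{\otimes n}+J_\mu\big[L^0_\mu\sqrt{\omega'}\big]+o(1)\ .
\ee
The left-hand side is bounded by Eq.(\ref{gramT}). Therefore $\|\Delta_\mu\|_\kappa=O(1)$ and $\|Y_\mu\|_\kappa=O(s)$.

\begin{lemma}\label{lem:small}
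For every fixed $y\perp v$, we have $\|Y_\mu[y]\|_2\to0$.
\end{lemma}

\begin{proof}
Let $u=s^{1/4}$ and $t=u/\sqrt n$. Let $v_t$ be the normalization of $v-ity$, and let $\kappa_t=\kappa+O(t)$ be its reduced state on $E$. Then
\be
\Tr(\kappa_t^2\kappa^{-1})=1+\Tr\big((\kappa_t-\kappa)^2\kappa^{-1}\big)=1+O(1/n)\ .
\ee
The Cauchy--Schwarz inequality and $\|Y_\mu\|\le2$ give
\be
\|Y_\mu v_t^{\otimes n}\|_2^2=\Tr\big(\kappa_t^{\otimes n}Y_\mu^\dag Y_\mu\big)\le\big(\Tr\,\kappa_t^2\kappa^{-1}\big)^{n/2}\,\|Y_\mu^\dag Y_\mu\|_\kappa=O(\|Y_\mu\|_\kappa)=O(s)\ .
\ee
By Eq.(\ref{onebody}), $[y]=\frac iu(v_t^{\otimes n}-v^{\otimes n})+O(u)$. Hence $\|Y_\mu[y]\|_2=O(\sqrt s/u+u)=O(s^{1/4})$.
\end{proof}

In particular, $J_\mu$ can be replaced by $J_0$ in Eq.(\ref{split1}).

\subsection{Projection onto one-body operators}

Call $e\in\cL(E)$ centered if $\Tr(\kappa e)=0$. For such $e$ put $\hat e=n^{-1/2}\sum_je^{(j)}$, where $e^{(j)}$ acts on the $j$th copy of $E$. Then $\hat e\,v^{\otimes n}=[ev]$ and $\|\hat e\|_\kappa^2=\Tr(\kappa e^\dag e)$. Decompose
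\be
\Delta_\mu=J_0\,\hat e_{\mu,n}+\Delta_\mu^\perp\ ,
\ee
where $e_{\mu,n}$ is centered and $\langle J_0\hat e,\Delta^\perp_\mu\rangle_\kappa=0$ for all centered $e$. This decomposition depends on $\kappa$ but not on the choice of $\omega'$. Both parts are bounded in $\|\cdot\|_\kappa$, and $\kappa$ has full rank. We can therefore pass to a subsequence along which
\be
e_{\mu,n}\to e_\mu\ ,\qquad\langle\Delta^\perp_\mu,\Delta^\perp_\nu\rangle_\kappa\to g_{\mu\nu}\ .
\ee
The matrix $(g_{\mu\nu})$ is positive semidefinite. With $L_\mu=L^0_\mu+e_\mu V$, Eq.(\ref{split1}) becomes
\be\label{split2}
\dot T_\mu\Omega=J_0\big[L_\mu\sqrt{\omega'}\big]+\Delta^\perp_\mu v^{\otimes n}+o(1)\ .
\ee

We claim that
\be\label{orth}
\big\langle J_0[y],\Delta^\perp_\mu v^{\otimes n}\big\rangle=0\qquad\text{for every }y\perp v\ .
\ee
Write $y=ev+y'$ with $y'$ orthogonal to the subspace $\cL(E)v$. Since $y\perp v$, the operator $e$ is centered, and the term $[ev]=\hat e\,v^{\otimes n}$ contributes zero by the definition of $\Delta_\mu^\perp$. The vector $[y']$ is orthogonal to $(\cL(E)v)^{\otimes n}$, which contains $J_0^\dag\Delta^\perp_\mu v^{\otimes n}$. This proves the claim.

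Taking inner products in Eq.(\ref{split2}), and using Eqs.(\ref{gramT}) and (\ref{orth}), we obtain
\be\label{key}
R\,\langle z_\mu|z_\nu\rangle=\Tr\big(\omega'L_\mu^\dag L_\nu\big)+g_{\mu\nu}\qquad\text{for every state $\omega'$ satisfying Eq.(\ref{fiber}).}
\ee

\subsection{The admissible map}

For $\omega'=\omega$ and complex numbers $c_\mu$, Eq.(\ref{key}) gives
\be
\Big\|\sum_\mu c_\mu L_\mu\sqrt\omega\Big\|_2^2\le R\,\Big\|\sum_\mu c_\mu z_\mu\Big\|^2\ .
\ee
Since $\omega$ is invertible, $\Lambda(z_\mu)=L_\mu$ defines a complex-linear map on $\cZ$, and $\|\alpha(\omega,\Lambda)\|\le R$. We check that $\Lambda$ is admissible. In the first two checks $\omega'=\omega$.

\emph{Condition (i).} It suffices to show that $e_\mu$ is Hermitian. For an operator $N$ on $E^{\otimes n}$, let $\mathbb E_j(N)\in\cL(E)$ be its partial expectation in the state $\kappa$ on all copies except the $j$th, and put
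\be
\Pi(N)=\frac1{\sqrt n}\sum_j\big(\mathbb E_j(N)-\Tr(\kappa^{\otimes n}N)\,I\big)\ .
\ee
The operator $\Pi(N)$ is centered, $\Pi(N^\dag)=\Pi(N)^\dag$, and $\langle\hat e,N\rangle_\kappa=\Tr(\kappa e^\dag\Pi(N))$ for centered $e$. Hence $e_{\mu,n}=\Pi(N)$ with $N=J_0^\dag\Delta_\mu$. Since $J_0$ and $J_\mu$ are isometries,
\be
N-N^\dag=\frac is\big(J_0^\dag J_\mu+J_\mu^\dag J_0-2I\big)=-Y_\mu^\dag\Delta_\mu\ .
\ee
For every centered $e$, lemma \ref{lem:small} now gives
\be
\big|\Tr\big(\kappa e^\dag(e_{\mu,n}-e_{\mu,n}^\dag)\big)\big|=|\langle Y_\mu\hat e,\Delta_\mu\rangle_\kappa|\le\|Y_\mu[ev]\|_2\,\|\Delta_\mu\|_\kappa\to0\ .
\ee
The choice $e=e_\mu-e_\mu^\dag$ shows that $e_\mu=e_\mu^\dag$.

\emph{Condition (ii).} Let $\xi\in\cL(A)$ be orthogonal to $\sqrt\omega$, and form $[\xi]$ with $\sqrt\omega$ in place of $v$. By Eq.(\ref{KSW}), $T_0[\xi]=J_0[V\xi]+o(1)$. Using Eqs.(\ref{gramT}), (\ref{split2}) and (\ref{orth}),
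\be
0=\lim_n\big\langle T_0[\xi],\dot T_\mu\Omega\big\rangle=\big\langle\xi,V^\dag L_\mu\sqrt\omega\big\rangle\ .
\ee
Also $\langle\sqrt\omega,V^\dag L_\mu\sqrt\omega\rangle=\Tr(\kappa e_\mu)=0$. Thus $V^\dag L_\mu\sqrt\omega=0$, and so $V^\dag L_\mu=0$.

\emph{Condition (iii).} Let $Y$ be Hermitian and orthogonal to $\cS$. By (b), $\omega+cY$ is a state satisfying Eq.(\ref{fiber}) for all small real $c$. Since $L_\mu$ and $g_{\mu\nu}$ do not depend on $\omega'$, Eq.(\ref{key}) gives $\Tr(YL_\mu^\dag L_\nu)=0$. Such operators $Y$ span the orthogonal complement of $\cS$, so $L_\mu^\dag L_\nu\in\cS$.

We have shown that $\inf_\Lambda\|\alpha(\omega,\Lambda)\|\le R$ for every full-rank $\omega$. For an arbitrary state $\omega$ and $0<c<1$, the state $\omega_c=(1-c)\omega+cI/\dim A$ has full rank and $(1-c)\alpha(\omega,\Lambda)\le\alpha(\omega_c,\Lambda)$. Letting $c\to0$ extends the bound to $\omega$. Hence $R_*\le R$, and $C_{\rm par}\ge R_*$.

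\section{A sequential simulator (Proof of the direct part of Theorem \ref{Thm:main})}\label{Sec:upper}

In this section we prove the following statement.

\begin{theorem}\label{Thm:direct}
Suppose $\Sym(\psi)\subseteq\Sym(\cN)$ and $R_*<R<\infty$. Then there are $\epsilon_n$-universal sequential simulators with $m=\lceil Rn\rceil$ and $\epsilon_n=O(n^{-1/10}\ln^3n)$.
\end{theorem}

Fix $R_*<R_0<R_1<R$. For large $n$ put
\be
\ell=\lceil n^{9/10}\rceil\ ,\qquad\delta=n^{-2/5}\ ,\qquad k=\lceil\ln^2n\rceil\ ,\qquad p=\lceil R_1k\rceil\ ,\qquad\gamma=k\delta\ .
\ee
The simulator uses $\ell$ copies for estimation and $p$ copies for each block of $k$ calls. The total is $\ell+p\lceil n/k\rceil=R_1n+o(n)$, which is at most $m$ for large $n$. The constants in $O(\cdot)$ below do not depend on $n$, on the unknown group element, on the measurement outcomes or on the user.

\subsection{Rough estimation}

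Measure each of $\ell$ copies of $\psi_g$ with a fixed informationally complete measurement. Linear inversion gives an estimate of the density operator $\psi_g$ with mean squared error $O(1/\ell)$. Choose $\hat g$ so that $\psi_{\hat g}$ is closest to this estimate. By the triangle inequality, $g'=\hat g^{-1}g$ satisfies $\mathbb E\|\psi_{g'}-\psi\|_2^2=O(1/\ell)$.

The orbit of $\psi$ is an embedded copy of the compact manifold $G/\Sym(\psi)$. On a complement of the Lie algebra of $\Sym(\psi)$, the map $X\mapsto\psi_{\exp X}$ is a local diffeomorphism onto the orbit near $0$. Hence, when $\|\psi_{g'}-\psi\|_2$ is below a fixed constant, $g'\in\exp(X)\,\Sym(\psi)$ for some $X$ with $|X|=O(\|\psi_{g'}-\psi\|_2)$. By Markov's inequality such an $X$ with $|X|\le\delta$ exists, except with probability $O(1/(\ell\delta^2))=O(n^{-1/10})$. Since $\Sym(\psi)\subseteq\Sym(\cN)$, we then have $\cN_{g'}=\cN_{\exp X}$.

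The simulator rotates the remaining references and every input by $\hat g^{-1}$, and every output by $\hat g$. It remains to simulate $\cN_{\exp X}$ from copies of $|\psi_X\rangle$, for an unknown $X$ with $|X|\le\delta$. If $\cZ=0$, then $\exp X\in\Sym(\psi)$ for all $X$, and it suffices to apply $\cN$. We assume $\cZ\ne0$ from now on.

\subsection{The withdrawals}

For each state $\omega$ there is an admissible $\Lambda$ with $\|\alpha(\omega,\Lambda)\|<R_0$. This inequality persists in a neighborhood of $\omega$, so finitely many maps suffice for all states. Let $\cK$ be their convex hull. It is compact, and its elements are admissible by (e).

For a density operator $w$ on $\cZ$, the function $\Tr[w\,\alpha(\omega,\Lambda)]$ is continuous, linear in $\omega$ and convex in $\Lambda$. By the minimax theorem \cite{Sion}, there is a map $\Lambda_w\in\cK$ such that
\be\label{minimax}
\Tr\big[w\,\alpha(\omega,\Lambda_w)\big]\le R_0\qquad\text{for all states }\omega\ .
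\ee

Fix a finite POVM $\{P_x\}$ on $E$ whose elements span $\cL(E)$ and which has at least $\dim A$ outcomes. The Hermitian operators $V^\dag P_xV$ span $\cS$. Choose a basis of $\cS$ among them. By condition (iii), we can expand in this basis:
\be\label{ax}
\Lambda(z)^\dag\Lambda(z')=\sum_x\langle z|a_x^\Lambda|z'\rangle\,V^\dag P_xV\ ,
\ee
where $a_x^\Lambda=0$ for outcomes outside the basis. Uniqueness of the coefficients shows that each $a_x^\Lambda$ is a Hermitian operator on $\cZ$ that depends continuously on $\Lambda$. Let $b>0$ be an upper bound on $\|a^\Lambda_x\|$ for all $x$ and all $\Lambda\in\cK$.

By condition (i) and minimality, $\Lambda(z_X)=D_X+hV$ for a unique Hermitian $h$, and $\|h\|=O(|X|)$ uniformly on $\cK$. We denote the corresponding dilation $V_{X,h}$ of $\cN_{\exp X}$ by $V^\Lambda_X$.

\subsection{One step of the simulator}

All operators $\Gamma$ below are positive operators on $\cZ$ with $\|\Gamma\|=O(k)$. We say that a family of isometries $T_X$, $|X|\le\delta$, has \emph{balance} $\Gamma$ if there is a real-linear map $T'$ such that
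\begin{align}
&T_X=T_0-iT'(X)+O(\gamma^2)\ ,\qquad T_0^\dag T'(X)=0\ ,\label{B1}\\
&T'(X)^\dag T'(Y)=\langle z_X|\Gamma|z_Y\rangle\,I\ ,\label{B2}\\
&T_0^\dag T_X=\big(1-\tfrac12\langle z_X|\Gamma|z_X\rangle\big)I+O(\gamma^3)\ .\label{B3}
\end{align}
These conditions imply $T_X=T_0+O(\gamma)$. A unit vector counts as an isometry with a one-dimensional input.

\begin{lemma}\label{lem:match}
Let $S_X$ and $T_X$ have the same input space and the same balance. Suppose the output dimension of $T_X$ is at least that of $S_X$. Then there is an isometry $W$, independent of $X$, such that
\be\label{match}
WS_X-T_X=O(\gamma^2)\ ,\qquad T_X^\dag WS_X=I+O(\gamma^3)\ .
\ee
\end{lemma}

\begin{proof}
Let $\{X_\mu\}$ be a basis of $\mathfrak g$. By Eqs.(\ref{B1}) and (\ref{B2}), the vectors $S_0\xi_0+\sum_\mu S'(X_\mu)\xi_\mu$ and $T_0\xi_0+\sum_\mu T'(X_\mu)\xi_\mu$ have the same norm for all input vectors $\xi_0,\xi_\mu$. Sending the first to the second is therefore a well-defined isometry on a subspace. Extend it to an isometry $W$ on the whole output space of $S_X$. The first estimate follows from Eq.(\ref{B1}). For the second,
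\be
T_X^\dag WS_X-I=T_X^\dag(WS_X-T_X)=T_0^\dag(WS_X-T_X)+O(\gamma^3)=S_0^\dag S_X-T_0^\dag T_X+O(\gamma^3)\ ,
\ee
where we used $T_0=WS_0$. By Eq.(\ref{B3}) this is $O(\gamma^3)$.
\end{proof}

The register is the space $M=\mathbb C|0\rangle\oplus\cZ$. Define
\be
|\Gamma;X\rangle=\exp\big(-i|y\rangle\langle0|-i|0\rangle\langle y|\big)|0\rangle\ ,\qquad y=\sqrt\Gamma\,z_X\ .
\ee
Taylor expansion shows that this family has balance $\Gamma$, and so does $I_A\otimes|\Gamma;X\rangle$. Likewise $|\psi_X\rangle^{\otimes p}$ has balance $pI$, because its generator has norm $O(\gamma)$ and mean zero. Lemma \ref{lem:match} gives a \emph{loading} isometry for the pair
\be\label{load}
S_X=|\psi_X\rangle^{\otimes p}\ ,\qquad T_X=|pI;X\rangle\otimes|\psi\rangle^{\otimes p}\ .
\ee
The fixed second factor only serves to make the output space large enough.

The next lemma shows that one use of the channel, together with the reduced register, has the same balance as the original register.

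\begin{lemma}\label{lem:step}
Let $\Lambda\in\cK$ and $\Gamma\ge bI$. Then the following two families both have balance $\Gamma$:
\be\label{step}
S_X=I_A\otimes|\Gamma;X\rangle\ ,\qquad T_X=\sum_x\sqrt{P_x}\,V_X^\Lambda\otimes|x\rangle\otimes|\Gamma-a_x^\Lambda;X\rangle\ .
\ee
\end{lemma}

\begin{proof}
Only $T_X$ needs to be checked. The operators $\Gamma_x=\Gamma-a_x^\Lambda$ are positive, so $T_X$ is a well-defined isometry. By Eq.(\ref{Vexp}), the expansion in Eq.(\ref{B1}) holds with
\be
T'(X)=\sum_x\Big(\sqrt{P_x}\,\Lambda(z_X)\otimes|x\rangle\otimes|0\rangle+\sqrt{P_x}\,V\otimes|x\rangle\otimes\sqrt{\Gamma_x}\,|z_X\rangle\Big)\ .
\ee
Condition (ii) gives $T_0^\dag T'(X)=V^\dag\Lambda(z_X)=0$. By Eq.(\ref{ax}),
\be
T'(X)^\dag T'(Y)=\Lambda(z_X)^\dag\Lambda(z_Y)+\sum_x\langle z_X|\Gamma_x|z_Y\rangle\,V^\dag P_xV=\langle z_X|\Gamma|z_Y\rangle\,I\ .
\ee
Finally,
\be
T_0^\dag T_X=\sum_xV^\dag P_xV_X^\Lambda\,\langle0|\Gamma_x;X\rangle=V^\dag V^\Lambda_X-\frac12\sum_x\langle z_X|\Gamma_x|z_X\rangle\,V^\dag P_xV+O(\gamma^3)\ .
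\ee
Substituting Eqs.(\ref{Vexp}) and (\ref{ax}) gives Eq.(\ref{B3}).
\end{proof}

Since there are at least $\dim A$ outcomes, lemma \ref{lem:match} applies to the pair in Eq.(\ref{step}). We call the resulting isometry $W_{\Gamma,\Lambda}$.

\subsection{The protocol}

Fix $\eta>0$ with $\eta b\le1$ and $\eta b^2\le(R_1-R_0)/4$. At the start of each block, the simulator discards the old register, loads a new one from $p$ fresh copies, and sets a classical matrix variable $\Sigma$ to zero. At each call in the block it does the following.
\begin{enumerate}
\item It computes $\Gamma=pI-\Sigma$, $\ w=e^{\eta\Sigma}/\Tr\,e^{\eta\Sigma}$ and $\Lambda=\Lambda_w$.
\item If $\Gamma\ge bI$, it applies $W_{\Gamma,\Lambda}$ to the input and the register. It returns $B$, discards $E$, measures $x$, and adds $a_x^\Lambda$ to $\Sigma$.
\item Otherwise it applies $\cN$ to the input, records a fixed dummy outcome, and leaves the register and $\Sigma$ unchanged. We call this event an \emph{overdraft}.
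\end{enumerate}
None of these operations depends on $X$. Also, $\|\Gamma\|\le p+kb=O(k)$, as required above.

\subsection{Comparison with an ideal process}

Fix $X$ and a user. We purify all operations, retain the discarded systems, and store the outcomes $x$ in records that are afterwards used only as controls. Each step of the simulator, either a loading or a call, is then an isometry $W$ controlled by the records. Let $S$ and $T$ be the correspondingly controlled isometries from Eq.(\ref{load}) or Eq.(\ref{step}), extended by the identity on all other systems. On records with an overdraft take $S=I_A\otimes|\Gamma;X\rangle$ and $T=WS$. This is well defined because $\Gamma$ always stays positive. Eq.(\ref{match}) holds for these controlled operators.

Let $\Phi$ be the actual global state before a step, so that the step maps it to $W\Phi$. The \emph{ideal} process has the same initial state and the same user, but each step maps its state $\Phi'$ to $TS^\dag\Phi'$. In the ideal process the register is always exactly in the state $|\Gamma;X\rangle$ prescribed by the records. Thus $\Phi'$ lies in the range of $S$ and remains a unit vector.

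Put $d=\|(I-SS^\dag)\Phi\|$. Before a loading step $d=0$, because the fresh copies have not been touched. For every step,
\be
\|W\Phi-TS^\dag\Phi\|\le d+O(\gamma^2)\ .
\ee
In the vector $TS^\dag\Phi$ the register is in the state prescribed by the new records, and the user's operations preserve this property. So $d$ grows by $O(\gamma^2)$ per step within a block, and $d=O(k\gamma^2)$ at all times.

In one step the overlap of the two processes changes by
\be
\langle TS^\dag\Phi'|W\Phi\rangle-\langle\Phi'|\Phi\rangle=\big\langle S^\dag\Phi'\big|(T^\dag W-S^\dag)\Phi\big\rangle\ .
\ee
By Eq.(\ref{match}),
\be
(T^\dag W-S^\dag)S=O(\gamma^3)\ ,\qquad T^\dag W-S^\dag=(T-WS)^\dag W=O(\gamma^2)\ .
\ee
Splitting $\Phi$ into its components in and orthogonal to the range of $S$, we see that the change is $O(\gamma^3+\gamma^2d)=O(\gamma^3)$, since $k\gamma\to0$. The user's operations leave the overlap unchanged, and there are at most $2n$ steps. Hence the final overlap is $1+O(n\gamma^3)$, and the trace distance between the final states is
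\be\label{err2}
O\big(\sqrt{n\gamma^3}\big)=O(n^{-1/10}\ln^3n)\ .
\ee

\subsection{Probability of an overdraft}

In the ideal process the registers are functions of the records. After they are traced out, every call before the first overdraft acts on the input as the instrument
\be\label{instr}
\omega\mapsto\Tr_E\big[P_x\,V_X^\Lambda\,\omega\,V_X^{\Lambda\dag}\big]\ .
\ee
Consider a third process, which applies this instrument and updates $\Sigma$ at every call, regardless of overdrafts. For each $\Lambda$, the sum of Eq.(\ref{instr}) over $x$ is $\cN_{\exp X}$. Summing over the outcomes from the last call to the first shows that the user of the third process sees exactly $n$ uses of $\cN_{\exp X}$. The ideal process and the third process agree on every sequence of outcomes without an overdraft. The trace distance between the user's final states is therefore at most the probability that $\Gamma\ge bI$ fails at some call of the third process.

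To bound this probability, let $Z=\Tr\,e^{\eta\Sigma}$. Conditioned on the earlier outcomes, the next input has some reduced state $\omega$. The outcome $x$ then has probability $\Tr(\omega V^\dag P_xV)+O(\delta)$. By Eq.(\ref{ax}), the conditional mean of $a_x^\Lambda$ is $\alpha(\omega,\Lambda)+O(\delta)$. We use the Golden--Thompson inequality $\Tr\,e^{Y+Y'}\le\Tr(e^Ye^{Y'})$ for Hermitian $Y,Y'$, the bound $e^t\le1+t+t^2$ for $|t|\le1$, and Eq.(\ref{minimax}). For large $n$ they give
\be
\mathbb E\big[Z_{\rm new}\,\big|\,\text{past}\big]\le Z\ \mathbb E\big[\Tr(w\,e^{\eta a_x^\Lambda})\,\big|\,\text{past}\big]\le Z\big(1+\eta R_0+\eta^2b^2+O(\delta)\big)\le Z\,e^{\eta(R_0+R_1)/2}\ .
\ee
At the start of a block $Z=\dim\cZ$. Hence $\mathbb EZ\le e^{\eta k(R_0+R_1)/2}\dim\cZ$ at every call. If $\Gamma\ge bI$ fails, then $\Sigma$ has an eigenvalue larger than $p-b$, and so $Z>e^{\eta(R_1k-b)}$. By Markov's inequality and a union bound over the calls, the probability that this ever happens is at most
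\be\label{err3}
n\,e^{\eta b}\,e^{-\eta k(R_1-R_0)/2}\dim\cZ\ .
\ee
Since $k\ge\ln^2n$, this decays faster than any power of $n$.

Adding the failure probability of the estimation to Eqs.(\ref{err2}) and (\ref{err3}) proves theorem \ref{Thm:direct}. With lemma \ref{lem:red} and section \ref{Sec:lower} we obtain $R_*\le C_{\rm par}\le C_{\rm seq}\le R_*$, which proves theorem \ref{Thm:main}.

\section{Standard and noisy clocks (Proofs of Theorem \ref{Thm:clock} and Corollary \ref{Cor})}\label{Sec:app}

\subsection{Proof of theorem \ref{Thm:clock}}

Let $H_Q=\pi\sigma_z/\tau$, and let $G$ be the closure of the one-parameter group
\be
g(t)=\big(e^{-iH_At},\,e^{-iH_Bt},\,e^{-iH_Qt}\big)\ .
\ee
This is a compact Lie group. By continuity, a simulator is TI if and only if it is $G$-covariant.

The element $g(\tau)$ fixes the density operator $\Theta$. If $\cN_\tau\ne\cN$, the costs are therefore infinite by theorem \ref{Thm:main}. Assume now that $\cN_\tau=\cN$. If $g=\lim_jg(t_j)$ fixes $\Theta$, then $t_j\to0$ modulo $\tau$, and $\cN_g=\lim_j\cN_{t_j}=\cN$. So $\Sym(\Theta)\subseteq\Sym(\cN)$.

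Let $X_0\in\mathfrak g$ generate $g(t)$. Every element of $\mathfrak g$ has the form $tX_0+Y$ with $H_Q(Y)=0$. For such $Y$ the elements $\exp sY$ fix $\Theta$, and hence $\cN$, so $D_Y=hV$ with $h$ Hermitian by (c). The space $\cZ$ is spanned by $z=H_Q|\Theta\rangle$, with $\|z\|=\pi/\tau$. Condition (i) thus says precisely that $\Lambda(z)=L_h$ for some Hermitian $h$. Conditions (ii) and (iii) are the two constraints in Eq.(\ref{clock}). With $h$ ranging over the affine set that they define,
\be
R_*=\frac{\tau^2}{\pi^2}\sup_\omega\inf_h\Tr\big(\omega L_h^\dag L_h\big)=\frac{\tau^2}{\pi^2}\inf_h\|L_h\|^2\ .
\ee
The second equality is the minimax theorem \cite{Sion}: the function is linear in $\omega$ and convex in $h$, and the set of states is compact. When the affine set is nonempty the infimum is attained, because $\|L_h\|\to\infty$ as $\|h\|\to\infty$. This proves theorem \ref{Thm:clock}.

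\subsection{Proof of corollary \ref{Cor}}

By theorem \ref{Thm:main}, the cost is finite if and only if an admissible map exists. The condition in the corollary says that $D_X\in\cL(E)V$ for all $X$. Since $\rho$ has full rank, every vector orthogonal to $|\psi\rangle_{QQ'}$ equals $\varphi|\psi\rangle$ for a unique $\varphi\in\cL(Q')$, and this $\varphi$ has mean zero. Its Hermitian parts $\mathrm{Re}\,\varphi$ and $\mathrm{Im}\,\varphi$ also have mean zero. Hence $\cZ$ is the whole orthogonal complement of $|\psi\rangle$, and it is spanned by the vectors $z_{0,f}$.

If $\Lambda$ is admissible, condition (i) with $X=0$ shows that $\Lambda(\cZ)\subseteq\cL(E)V$. Condition (i) for general $X$ then gives $D_X\in\cL(E)V$.

Conversely, suppose $D_X=d_XV$ with $d_X\in\cL(E)$, and write $z_{X,0}=\varphi_X|\psi\rangle$. Both $d_X$ and $\varphi_X$ are real-linear in $X$. Since $V^\dag D_X$ is Hermitian, $V^\dag(\mathrm{Im}\,d_X)V=0$. If $\mathrm{Im}\,\varphi_X=0$, then $e^{-isH_Q(X)}|\psi\rangle$ equals $e^{-is\varphi_X}|\psi\rangle$ up to a phase. In that case $\exp sX$ fixes $\rho$, and hence $\cN$, so $\mathrm{Im}\,d_X=0$ by (c).

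It follows that $\mathrm{Im}\,\varphi_X\mapsto\mathrm{Im}\,d_X$ is well defined. Extend it to a real-linear map $\theta$ from the mean-zero Hermitian operators on $Q'$ to the Hermitian operators $h$ on $E$ with $V^\dag hV=0$, and then extend $\theta$ complex-linearly. Put $\Lambda(\varphi|\psi\rangle)=\theta(\varphi)V$. Condition (i) holds because $\theta(\varphi_X)-d_X$ is Hermitian and $\theta$ preserves Hermiticity. Condition (ii) holds by the choice of the range of $\theta$. Condition (iii) holds because $\Lambda$ takes values in $\cL(E)V$. This proves the corollary.

\subsection{The two examples}

In both examples $\tau=2\pi$, so the prefactor in Eq.(\ref{clock}) is $4$.

For amplitude damping, $V|0\rangle=|00\rangle$ and $V|1\rangle=\sqrt\lambda\,|10\rangle+\sqrt{1-\lambda}\,|01\rangle$. The map $e\mapsto V^\dag eV$ is a bijection between spaces of $2\times2$ matrices, so $\cS=\cL(A)$. The unique solution of $V^\dag L_h=0$ is $h=-\frac\lambda{1-\lambda}|1\rangle\langle1|$. It gives $L_h^\dag L_h=\frac\lambda{1-\lambda}|1\rangle\langle1|$, and hence $C=F_\infty=4\lambda/(1-\lambda)$. The Kraus operators are $K_0=|0\rangle\langle0|+\sqrt\lambda\,|1\rangle\langle1|$ and $K_1=\sqrt{1-\lambda}\,|0\rangle\langle1|$. Their span does not contain $H_BK_0$, so corollary \ref{Cor} shows that the cost in any full-rank clock is infinite.

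For the channel in Eq.(\ref{example}) with $r<1$, we have $V=I_A\otimes|\phi\rangle$, where
\be
|\phi\rangle=\sqrt{\tfrac{1+r}2}\,|+\rangle|+\rangle_E+\sqrt{\tfrac{1-r}2}\,|-\rangle|-\rangle_E
\ee
and $|\pm\rangle=(|0\rangle\pm|1\rangle)/\sqrt2$. Thus $\cS=\mathbb CI$. Put $q=\sqrt{1-r^2}$ and $y=-\mathrm{Re}\langle+|h|-\rangle$. Then
\be
V^\dag L_h=\langle\phi|h|\phi\rangle\,I\ ,\qquad L_h^\dag L_h=\|h\phi\|^2\,I+(1-2qy)\,|1\rangle\langle1|\ .
\ee
We have $\|h\phi\|^2\ge y^2$, with equality for $h=-y\sigma_z$, and this $h$ satisfies $V^\dag L_h=0$. The constraint $L_h^\dag L_h\in\cS$ forces $y=1/(2q)$, so $C=4y^2=1/(1-r^2)$. Without this constraint, Eq.(\ref{ZJ}) gives
\be
F_\infty=4\min_y\max\big\{y^2,\ (y-q)^2+r^2\big\}\ .
\ee
For $r^2\ge1/2$ the minimum is attained at $y=q$, and $F_\infty=4r^2$.

For $r=1$ the environment is one-dimensional, and $V^\dag L_h=0$ forces $h=0$. Then $L_h^\dag L_h=|1\rangle\langle1|$, which is not in $\cS=\mathbb CI$. Hence $F_\infty=4$ and $C=\infty$. This proves Eq.(\ref{gap}).

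\end{document}
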